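# The Optimal Convergence Rate of Encoded Distributed Optimization under Arbitrary Stragglers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In encoded distributed optimization, workers store a redundant linear encoding of a regularized least-squares problem, and in each round the master hears from an arbitrary fraction $\eta$ of them. For encodings with a block-restricted isometry property of distortion $\epsilon<1/7$, Karakus, Sun, Diggavi and Yin proved that gradient descent approaches a $(1+O(\epsilon))$-approximate minimum at rate $O(1/T)$. We determine the best rate available under this property. For all fixed $\eta,\epsilon\in(0,1)$, a deterministic master approaches any approximation factor above $1/(1-\epsilon^2)$ at rate $T^{-2+O(1/\log\log T)}$. The encoding, the workers and the messages are unchanged, the regularizer may be non-smooth, and the constants do not depend on the number of workers. For strongly convex objectives with condition number $Q$, the error bound halves every $Q^{1/2+O(1/\log\log Q)}$ rounds, with no condition relating $\epsilon$ to $Q$. We also show that no deterministic master can go below the factor $1/(1-\epsilon^2)$ or improve the order $1/\log\log T$ of the loss in the exponent.

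## 1. Introduction

A synchronous distributed algorithm runs at the pace of its slowest machines. Ignoring these stragglers shortens each round, but the objective then changes from one round to the next. This is a particular problem for accelerated methods, whose momentum accumulates errors.

We work in the encoded framework of Karakus et al. (2018). The data are multiplied by a tall matrix and divided among $m$ workers. In each round the master broadcasts a point and receives gradients from $\eta m$ workers, which an adversary may choose. The only assumption on the encoding is that every set of $\eta m$ workers preserves squared norms up to a factor $1\pm\epsilon$.

The main theorem of that paper has two parts. For convex objectives and $\epsilon<1/7$, the average objective value of gradient descent is at most $\frac{1+3\epsilon}{1-7\epsilon}f(w^*)+O(1/T)$. For strongly convex objectives with condition number $Q$, it gives linear convergence at the unaccelerated rate, under a hypothesis that forces $\epsilon<1/(2Q)$.

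This paper makes three contributions. (i) We give a master algorithm with rate $T^{-2+O(1/\log\log T)}$, and a corresponding linear rate, for every $\epsilon<1$ and every sequence of stragglers. (ii) We show that its approximation factor can be arbitrarily close to $1/(1-\epsilon^2)$, which is optimal. (iii) We construct encodings of bounded redundancy for which every deterministic master has worst-case error at least $T^{-2+\Omega(1/\log\log T)}$. The optimal rate is therefore $T^{-2+\Theta(1/\log\log T)}$, compared with $T^{-2}$ when there are no stragglers.

**Related work.** The closest results are those of Karakus et al. (2017, 2018), who also analyze L-BFGS and, in the later paper, proximal gradient at rate $O(1/T)$. Avestimehr et al. (2018) study projected gradient descent with Gaussian encodings. Charalambides et al. (2023) treat random stragglers as a source of fresh sketches. We know of no earlier accelerated guarantee for arbitrary stragglers under the isometry assumption alone. For a single, fixed sketch of an unregularized problem, the factor $1/(1-\epsilon^2)$ appears in Jia and Wan (2026).

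A second line of work designs codes from which the exact gradient can be decoded (Tandon et al., 2017; Lee et al., 2018; Yu et al., 2019). With such a code, any accelerated method applies directly, and for least squares constant redundancy suffices. Those results need the algebraic structure of particular codes, while ours hold for every matrix with the isometry property. Glasgow and Wootters (2020) analyze gradient descent with approximate gradient codes and adversarial stragglers.

The sensitivity of acceleration to gradient errors was studied by Devolder et al. (2014). For relative errors in the Euclidean norm, Kornilov et al. (2023) retain the accelerated rate when the error is $O(Q^{-1/2})$. Our distortion is a constant, but the master sees each worker's gradient separately, and our algorithm relies on this.

Several ingredients are borrowed. Our interpolation step is the idea of Lagrange coded computing (Yu et al., 2019), applied to query points across rounds. Using workers common to successive iterations goes back to Berahas et al. (2016) and the encoded L-BFGS method. Each level of our recursion combines accelerated proximal point steps (Güler, 1992; Lin et al., 2015) with preconditioning by a similar Hessian (Shamir et al., 2014), and the recursion resembles multilevel preconditioning (Axelsson and Vassilevski, 1989). The lower bound uses the classical chain quadratic and rotation argument (Nemirovsky, 1992; Nesterov, 2004). The new elements are a recursion that tolerates shrinking sets of workers, a schedule that supplies those sets without waiting, and the code of Section 4.

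## 2. Encoded Distributed Optimization

We write $[m]=\{1,\dots,m\}$. Norms are Euclidean or spectral, $\|u\|_X=\|Xu\|$, and logarithms are natural unless a base is shown. Arithmetic is exact.

| Notation | Meaning |
|---|---|
| $m$, $k=\eta m$ | Number of workers, and number guaranteed to reply in a round |
| $A_t$ | Workers that reply in round $t$ |
| $S$, $S_i$, $\beta$ | Encoding matrix, block of worker $i$, redundancy factor |
| $M$, $\nu$ | Upper bound on $\lVert X\rVert^2$, strong convexity parameter |
| $a$, $b$, $\chi=b/a$ | Spectral bounds for the worker sets used by the algorithm |
| $\theta$, $N$, $J$ | Slack parameter, steps per call, number of accelerated levels |

### 2.1 Data parallelism

The objective is
$$f(w)=\tfrac12\|Xw-y\|^2+h(w),\qquad X\in\mathbb R^{n\times p},$$
where $h:\mathbb R^p\to[0,\infty]$ is proper, closed and convex. The usual factors $1/n$ and $\lambda$ are absorbed into $(X,y)$ and $h$. We assume that $f$ has a minimizer $w^*$. We call $f$ $\nu$-strongly convex if $f-\frac\nu2\|\cdot\|^2$ is convex.

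The matrix $S\in\mathbb R^{\beta n\times n}$ has row blocks $S_1,\dots,S_m$. Worker $i$ stores $(S_iX,S_iy)$ and computes gradients of $f_i(w)=\frac1{2\eta}\|S_i(Xw-y)\|^2$. For $B\subseteq[m]$, put
$$W_B=\frac1\eta\sum_{i\in B}S_i^\top S_i,\qquad H_B=X^\top W_BX,\qquad f_B=\sum_{i\in B}f_i .$$

In round $t$, the master broadcasts one point $w_t$ and receives $\{\nabla f_i(w_t)\}_{i\in A_t}$, where $|A_t|\ge k$. The other workers' computations are lost. The master knows $M$, the parameters of the encoding, and $\nu$ when strong convexity is assumed. It can evaluate the proximal map of $h$, as in the encoded proximal gradient method.

### 2.2 The master algorithm

The algorithm has parameters $\theta,b,\chi,N,J$, which are fixed in Section 3.2. Set
$$D=\lfloor N/\theta\rfloor,\qquad R=\lceil (D+2)/\theta\rceil .$$

**Batches.** A *batch* is a list of at most $D+2$ points, one of which is $0$. To send it, the master forms a vector polynomial $u(\cdot)$ of degree at most $D+1$ whose values at $1,2,\dots$ begin with these points. It then broadcasts $u(1),\dots,u(R)$ in $R$ rounds.

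A worker *answers* the batch if it replies in at least $D+2$ of these rounds. Since $\nabla f_i$ is affine, $\nabla f_i(u(\cdot))$ is a polynomial of degree at most $D+1$. For each answering worker $i$ and each point $x$ of the batch, interpolation therefore gives both $\nabla f_i(x)$ and $H_{\{i\}}x=\nabla f_i(x)-\nabla f_i(0)$.

**Recursion.** A *task* is a triple $(\psi,c,v)$, where $\psi$ is a positive multiple of $h$ plus a linear function, $c\in\operatorname{dom}h$, and $v\in\mathbb R^p$. To *query* a point means to obtain a set of workers that have each answered a batch containing that point. Algorithm 2 specifies how this set is chosen.

> **Algorithm 1: the calls.**
>
> *Level $0$, on a task $(\psi,c,v)$.* Query $v-c$ to obtain $B_1$, and compute
> $$z=\arg\min_w\Big\{\psi(w)+\langle H_{B_1}(v-c),w\rangle+\tfrac{bM}2\|w-v\|^2\Big\}.$$
> Return $((c+z)/2,\,z)$.
>
> *Level $j\in[J]$, on a task $(\psi,c,v)$.* Set $x_0=c$ and $v_0=v$. For $s=1,\dots,N$:
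> 1. Query $x_{s-1}-c$ to obtain $B_s$, and set $g_s=H_{B_s}(x_{s-1}-c)$.
> 2. Set $\tau_s=2/(N+s)$ and $u_s=(1-\tau_s)x_{s-1}+\tau_sv_{s-1}$.
> 3. Call level $j-1$ on $\big((\psi+\langle g_s,\cdot\rangle)/\chi,\ x_{s-1},\ u_s\big)$ to obtain $(x_s,z_s)$.
> 4. Set $v_s=v_{s-1}+\frac N2(z_s-u_s)$.
>
> Return $(x_N,v_N)$.
>
> *Level $J+1$, on a point $x_0\in\operatorname{dom}h$.* For $s=1,\dots,N$:
> 1. Query $x_{s-1}$ to obtain $B_s$, and set $g_s=\nabla f_{B_s}(x_{s-1})$.
> 2. Call level $J$ on $\big((h+\langle g_s,\cdot\rangle)/\chi,\ x_{s-1},\ x_{s-1}\big)$ to obtain $(x_s,z_s)$.
>
> Return $\frac1N\sum_{s=1}^Nx_{s-1}$.

**Scheduling.** Within each call, the sets must satisfy $B_1\supseteq B_2\supseteq\cdots$ and remain large. The master cannot simply wait for the members of $B_{s-1}$, since they may never reply again. When too many are missing, it starts a second attempt and keeps the old query in its batches.

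The calls are kept on a stack, and only the top call runs. A call lower in the stack may be *blocked*. It then has a pending query and a *missing set* $U$.

> **Algorithm 2: handling the $s$th query of the running call.**
>
> Send a batch consisting of $0$, this query, and the pending queries of all blocked calls. Remove the workers that answer from all missing sets. Then apply the first rule that fits.
>
> 1. If some blocked call now has $|U|\le\theta m/N$, take the lowest such call and discard all calls above it. Resume it, giving it its previous worker set minus $U$.
> 2. If $s=1$, let $B_1$ consist of $\lceil k-\theta m\rceil$ workers that answered this batch.
> 3. Otherwise, let $U$ be the members of $B_{s-1}$ that did not answer. If $|U|\le\theta m/N$, set $B_s=B_{s-1}\setminus U$. If not, block the running call with missing set $U$, and start a *backup*: a new call of the same level on the same input.
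>
> When a backup returns, the call that started it returns the same output.

An *epoch* is a call of level $J+1$ started on an empty stack. We set $w^{(0)}=w_0$ and let $w^{(\ell)}$ be the output of an epoch on $w^{(\ell-1)}$.

## 3. Main Theoretical Results: Convergence Analysis

All guarantees below concern the original objective $f$.

### 3.1 The spectral condition

**Definition 1** (Karakus et al., 2018). The matrix $S$ has the $(m,\eta,\epsilon)$-block-restricted isometry property, or $(m,\eta,\epsilon)$-BRIP, if
$$(1-\epsilon)I\preceq W_A\preceq(1+\epsilon)I\qquad\text{whenever }|A|=\eta m .$$

We assume nothing else about $S$. In particular, consecutive sets $A_t$ may be disjoint.

### 3.2 Convergence of the accelerated method

Fix $\eta,\epsilon\in(0,1)$ and a target factor $\kappa>1/(1-\epsilon^2)$. Define
$$\epsilon_1=\epsilon+\frac{4\theta}{\min\{\eta,1-\eta\}},\qquad a=1-\epsilon_1,\qquad b=1+\epsilon,\qquad \chi=\frac ba,$$
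where $\theta\in(0,1/2)$ is small enough that $\epsilon_1<1$ and
$$\frac{1+\theta}{(1-\theta)(1-\epsilon_1^2)}\le\kappa. \tag{1}$$

For a $\nu$-strongly convex objective, put $Q=\max\{M/\nu,16\}$ and
$$N=\Big\lceil\max\Big\{\frac{12\chi^3}{\theta^2},\sqrt{\log Q}\Big\}\Big\rceil,\qquad J=\min\Big\{j\ge1:\Big(\frac{N^2}{2\chi}\Big)^j\ge2\chi Q\Big\}. \tag{2}$$
For a general convex objective, the master first adds a small quadratic term to $h$, as specified in Appendix A.2.

**Theorem 2.** Let $\eta,\epsilon\in(0,1)$ and $\kappa>1/(1-\epsilon^2)$. There are constants $C$ and $T_0$, depending only on $\eta,\epsilon,\kappa$, such that the following hold for every $(m,\eta,\epsilon)$-BRIP matrix and every sequence $\{A_t\}$ with $|A_t|\ge\eta m$.

1. Given $T\ge T_0$ and $w_0\in\mathbb R^p$, the master finds within $T$ rounds a point $\hat w$ with
$$f(\hat w)-\kappa f(w^*)\le \frac{M\|w_0-w^*\|^2}{T^{\,2-C/\log\log T}} .$$
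2. If $f$ is $\nu$-strongly convex and $w_0\in\operatorname{dom}h$, then each epoch takes at most $Q^{1/2+C/\log\log Q}$ rounds, and
$$f(w^{(\ell)})-\kappa f(w^*)\le2^{-\ell}f(w_0),\qquad \ell=1,2,\dots$$

The proof is in Appendix A and rests on two observations. First, dropping workers can only lower the encoded objective, so it does not harm the usual potential argument for acceleration. Second, the missing sets of blocked calls are disjoint. At most $D$ calls can therefore be blocked at once, *over all levels together*.

As a result, backups cost a factor $e^{O(N\log N)}$ in total. Each of the roughly $\log Q/\log N$ levels costs a further constant factor, because different levels use different workers. The choice of $N$ in (2) keeps both losses within $Q^{O(1/\log\log Q)}$.

Theorem 2 improves the rate, the approximation factor and the range of $\epsilon$ in the gradient descent theorem of Karakus et al. (2018). It does so with a different master algorithm. The gain in rate is asymptotic: the constants are large, and we do not address the numerical stability of the interpolation.

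### 3.3 Optimality of the rate and the approximation factor

A *deterministic master* is any rule that chooses the broadcasts and the output from the replies received so far. It may know $S$ and the whole sequence $\{A_t\}$ in advance.

**Theorem 3.** Let $\eta\in(0,1)$ be rational, let $\epsilon\in(0,1)$, and take $h=0$ and $w_0=0$.

1. For every sufficiently large $T$, there are an $(m,\eta,\epsilon)$-BRIP matrix with $m=O(\log T)$ and $\beta=\lceil225/(\eta\epsilon^2)\rceil+1$, and sets $A_1,\dots,A_T$ of size $\eta m$, with the following property. For every deterministic master there are data with $\|X\|^2\le M=5$, a unique minimizer $w^*\ne0$, and $f(w^*)=0$, on which the output after $T$ rounds satisfies
$$f(\hat w)\ge\frac{M\|w_0-w^*\|^2}{T^{\,2-c_0/\log\log T}},\qquad c_0=\frac{\eta^2\epsilon^2}{32}.$$
2. For every $m$ with $\eta m$ an integer, there are an $(m,\eta,\epsilon)$-BRIP matrix and two data sets with $f(w^*)>0$ such that every deterministic master, after any number of rounds, has $f(\hat w)\ge f(w^*)/(1-\epsilon^2)$ on one of them.

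The proof is in Appendix B. Since $f(w^*)=0$ in part 1, allowing a larger approximation factor cannot improve the rate. We do not determine the best constant in the term $\Theta(1/\log\log T)$, and the lower bounds are proved only for deterministic masters.

## 4. Code Design

We now construct the code for Theorem 3. The coordinates are arranged along a path, with extra weight on slowly varying vectors. The weight for each interval of the path is held by one worker, which straggles while the master crosses that interval.

**A base code.** Let $m\ge2$ with $k=\eta m$ an integer, and let $\beta_0=\lceil225/(\eta\epsilon^2)\rceil$. Fix positive semidefinite matrices $G_1,\dots,G_m\in\mathbb R^{m\times m}$ of rank at most $\beta_0$ such that
$$\Big\|\frac1k\sum_{i\in A}G_i-I\Big\|\le\frac\epsilon2\qquad\text{whenever }|A|=k. \tag{3}$$
Lemma 12 shows that such matrices exist.

**Intervals and owners.** Let $\Lambda\ge1$ be an integer and put $P=m^{\Lambda+1}$. There are $P$ *sites* $0,\dots,P-1$, each carrying a vector in $\mathbb R^m$, so that $n=mP$. Each $G_i$ acts on $\mathbb R^n$ site by site.

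For $0\le j\le\Lambda+1$, cut the sites into consecutive *$j$-intervals* of length $m^j$. Let $\Pi_j$ be the orthogonal projection that averages over each $j$-interval. For $1\le j\le\Lambda$, worker $i$ *owns* the $i$th $j$-interval inside every $(j+1)$-interval. Let $\Pi_{j,i}$ average over the $j$-intervals owned by $i$ and vanish on the others.

**The encoding.** Put $\rho=(\eta\epsilon/4)^2$ and $\gamma_j=\rho(1+\rho)^{j-1}$, and define
$$\Gamma=I+\sum_{j=1}^\Lambda\gamma_j\Pi_j,\qquad \Gamma_i=G_i+m\sum_{j=1}^\Lambda\gamma_j\Pi_{j,i}.$$
Choose $S_i$ so that $S_i^\top S_i=\frac1m\Gamma^{-1/2}\Gamma_i\Gamma^{-1/2}$.

**Proposition 4.** The matrix $S$ is $(m,\eta,\epsilon)$-BRIP. Its blocks can be chosen of equal size, with redundancy $\beta=\beta_0+1$.

A site lies in $\Lambda$ owned intervals, so $\Lambda$ stragglers suffice to hide them all. A constant vector has weight $(1+\rho)^\Lambda$ under $\Gamma$. For $m$ of order $\log T$ and $P$ close to $T$, this weight is $T^{\Theta(1/\log\log T)}$.

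## Appendix A. Proof of Theorem 2

In Section A.1, $f$ is $\nu$-strongly convex and the parameters are those of Section 3.2. Note that $\chi\ge1$ and $N\ge2\chi^2$. We call a set $B$ *admissible* if $k-2\theta m\le|B|\le k$.

### A.1 Lemmas

**Lemma 5.** If $B$ is admissible, then $aI\preceq W_B\preceq bI$. In particular, $\|W_B-I\|\le\epsilon_1$.

*Proof.* The upper bound follows by enlarging $B$ to a set of size $k$.

For the lower bound, fix a unit vector $u$ and sort the numbers $\|S_iu\|^2/\eta$ as $e_1\le\dots\le e_m$. The largest $\min\{k,m-k\}$ of them are each at least $e_k$, and by BRIP their sum is at most $2$. Hence $e_k\le2/\min\{k,m-k\}$, and
$$u^\top W_Bu\ge e_1+\dots+e_{|B|}\ge(1-\epsilon)-2\theta m\,e_k\ge a.\qquad\blacksquare$$

**Lemma 6.** Every batch is answered by at least $k-\theta m$ workers.

*Proof.* There are at least $kR$ replies. If $k'$ workers answer, there are at most $k'R+m(D+2)$ replies. Thus $k'\ge k-m(D+2)/R\ge k-\theta m$. $\blacksquare$

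**Lemma 7.** At most $D$ calls are blocked at any time, so Algorithm 2 is well defined. The sets obtained by any one call are admissible and satisfy $B_1\supseteq B_2\supseteq\cdots$. An epoch returns within $(3N)^{J+1+D}$ batches.

*Proof.* We show by induction over time that, after each use of Algorithm 2, the missing sets of the blocked calls are pairwise disjoint and have size greater than $\theta m/N$. The size bound follows from rules 1 and 3.

For disjointness, take blocked calls $\mathcal C$ and $\mathcal C'$, with $\mathcal C'$ higher in the stack. The call $\mathcal C'$ started during the current blocked period of $\mathcal C$. Its first set $B_1$ therefore consists of workers that answered a batch containing the pending query of $\mathcal C$. None of them is in the missing set of $\mathcal C$. The missing set of $\mathcal C'$ is contained in $B_1$, so the two missing sets are disjoint.

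It follows that at most $D$ calls are blocked. The next batch then has at most $D+2$ points, and Lemma 6 makes rule 2 possible.

Within a call, $k-\theta m\le|B_1|\le k$, and each later query removes at most $\theta m/N$ workers. The sets are therefore nested and admissible. Every retained worker has answered a batch containing the relevant query.

Finally, let $F(j,d)$ be the supremum of the number of batches sent during a level-$j$ call that starts while $d$ calls are blocked. We count until the call returns or is discarded. The status of the calls below it does not change before that time. Each of its steps uses one batch, at most one backup, and at most one call of the next lower level. Setting $F(j,D+1)=0$, we obtain
$$F(0,d)\le1,\qquad F(j,d)\le N\big(1+F(j,d+1)+F(j-1,d)\big)\quad(j\ge1).$$
Induction on $j+D-d$ gives $F(j,d)\le(3N)^{j+D-d}$ for $0\le d\le D$. An epoch has $j=J+1$ and $d=0$, and it is never discarded. $\blacksquare$

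Every output of a call was computed by some call of the same level, on the same input, that completed all its own steps. It therefore suffices to analyze such calls.

We say that $(x,z)$ is an *$L$-solution* of the task $(\psi,c,v)$ if, for every $w$,
$$2\psi(x)+a\|x-c\|_X^2\le\psi(c)+\psi(w)+\frac b2\|w-c\|_X^2+\frac L2\big(\|w-v\|^2-\|w-z\|^2\big). \tag{4}$$
Taking $w=c$ shows that $x\in\operatorname{dom}h$.

**Lemma 8.** Let $q$ be a quadratic function with Hessian $H_B$, where $B$ is admissible. Let $\psi$ be as in a task, and put $\phi=q+\psi$. Let $x\in\operatorname{dom}h$, $v\in\mathbb R^p$, $0<\tau\le\chi^{-2}$, and $u=(1-\tau)x+\tau v$. Suppose that $(x^+,z)$ is an $L$-solution of
$$\big((\psi+\langle\nabla q(x),\cdot\rangle)/\chi,\ x,\ u\big).$$
Then, with $v'=v+(z-u)/\tau$, every $w$ satisfies
$$2\phi(x^+)\le(2-\tau)\phi(x)+\tau\phi(w)+\frac{\chi L\tau^2}2\big(\|w-v\|^2-\|w-v'\|^2\big).$$

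*Proof.* The function $\underline\phi(w)=q(x)+\langle\nabla q(x),w-x\rangle+\psi(w)$ is convex. By Lemma 5,
$$\underline\phi(w)+\frac a2\|w-x\|_X^2\le\phi(w)\le\underline\phi(w)+\frac b2\|w-x\|_X^2. \tag{5}$$

Apply (4) at $w_\tau=(1-\tau)x+\tau w$ and multiply by $\chi$. We have $\chi a=b$, $w_\tau-u=\tau(w-v)$ and $w_\tau-z=\tau(w-v')$. Additive constants cancel, so
$$2\underline\phi(x^+)+b\|x^+-x\|_X^2\le\phi(x)+\underline\phi(w_\tau)+\frac{\chi b\tau^2}2\|w-x\|_X^2+\frac{\chi L\tau^2}2\big(\|w-v\|^2-\|w-v'\|^2\big).$$

By (5), the left side is at least $2\phi(x^+)$. By convexity and (5),
$$\underline\phi(w_\tau)\le(1-\tau)\phi(x)+\tau\phi(w)-\frac{a\tau}2\|w-x\|_X^2 .$$
Since $\chi b\tau\le a$, the two terms in $\|w-x\|_X^2$ have a nonpositive sum. $\blacksquare$

**Lemma 9.** For $0\le j\le J$, the output of a level-$j$ call is an $L_j$-solution of its task, where $L_j=bM(2\chi/N^2)^j$.

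*Proof.* Let the task be $(\psi,c,v)$, and define
$$\phi_s(w)=\psi(w)+\tfrac12(w-c)^\top H_{B_s}(w-c).$$
Then $\phi_s(c)=\psi(c)$, and $\phi_s$ lies between $\psi+\frac a2\|\cdot-c\|_X^2$ and $\psi+\frac b2\|\cdot-c\|_X^2$. Because the sets are nested, $\phi_1\ge\phi_2\ge\cdots$. Fix $w\in\operatorname{dom}h$, since (4) is trivial otherwise.

Let $j=0$. Up to an additive constant, the function minimized by $z$ lies between $\phi_1$ and $\phi_1+\frac{L_0}2\|\cdot-v\|^2$. It is also $L_0$-strongly convex. Hence
$$\phi_1(z)\le\phi_1(w)+\tfrac{L_0}2\big(\|w-v\|^2-\|w-z\|^2\big).$$
Together with $2\phi_1((c+z)/2)\le\phi_1(c)+\phi_1(z)$, this gives (4).

Let $j\ge1$ and assume the claim for $j-1$. Since $\tau_s\le2/N\le\chi^{-2}$, Lemma 8 applies at step $s$. Dividing its conclusion by $\tau_s$ gives
$$(N+s)\phi_s(x_s)-(N+s-1)\phi_s(x_{s-1})-\phi_s(w)\le\frac{\chi L_{j-1}}{N+s}\big(\|w-v_{s-1}\|^2-\|w-v_s'\|^2\big),$$
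where $v_s'=v_{s-1}+(z_s-u_s)/\tau_s$.

The update in Algorithm 1 is $v_s=\frac s{N+s}v_{s-1}+\frac N{N+s}v_s'$. By convexity of the squared norm, the right side above is at most
$$\frac{\chi L_{j-1}}N\big(\|w-v_{s-1}\|^2-\|w-v_s\|^2\big).$$

Sum over $s$, using $\phi_s(w)\le\phi_1(w)$ and, for $s\ge2$, $\phi_s(x_{s-1})\le\phi_{s-1}(x_{s-1})$. After division by $N$, we get
$$2\phi_N(x_N)-\phi_1(c)-\phi_1(w)\le\frac{\chi L_{j-1}}{N^2}\big(\|w-v\|^2-\|w-v_N\|^2\big).$$
This implies (4) with $L=2\chi L_{j-1}/N^2=L_j$. $\blacksquare$

**Lemma 10.** Let $B$ be admissible and let $\phi=f_B+h$. Then $\phi$ is $a\nu$-strongly convex, and every $x\in\operatorname{dom}h$ satisfies
$$f(x)\le\frac{1+\theta}{1-\epsilon_1^2}f(w^*)+\frac3{a\theta}\big(\phi(x)-\min\phi\big).$$

*Proof.* The function $\phi$ is the sum of $af$ and a convex function, because $W_B\succeq aI$ and $a\le1$. This proves strong convexity.

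Let $\bar w$ minimize $\phi$, and put $\bar r=X\bar w-y$. Optimality gives $-X^\top W_B\bar r\in\partial h(\bar w)$. With $d=X(w^*-\bar w)$, it follows that
$$f(w^*)\ge f(\bar w)+\langle(I-W_B)\bar r,d\rangle+\tfrac12\|d\|^2\ge f(\bar w)-\tfrac12\epsilon_1^2\|\bar r\|^2\ge(1-\epsilon_1^2)f(\bar w). \tag{6}$$
The last step uses $h\ge0$.

Now put $\delta=\phi(x)-\phi(\bar w)$ and $e=X(x-\bar w)$. The same optimality condition gives $\delta\ge\frac a2\|e\|^2$. Since $\|I-W_B\|\le1$,
$$\begin{aligned}f(x)-f(\bar w)&=\delta+\langle(I-W_B)\bar r,e\rangle+\tfrac12e^\top(I-W_B)e\\&\le\delta+\frac\theta2\|\bar r\|^2+\Big(\frac1{2\theta}+\frac12\Big)\|e\|^2\le\theta f(\bar w)+\frac{3\delta}{a\theta}.\end{aligned}$$
Combining this with (6) proves the lemma. $\blacksquare$

**Lemma 11.** The output $\bar x$ of an epoch on $x_0$ satisfies
$$f(\bar x)\le\frac{1+\theta}{1-\epsilon_1^2}f(w^*)+\theta f(x_0).$$

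*Proof.* Let $\phi_s=f_{B_s}+h$ and $\delta_s=\phi_s(x_{s-1})-\min\phi_s$. By (2), $L_J\le bM/(2\chi Q)\le a\nu/2$.

By Lemma 9, we may apply Lemma 8 with $q=f_{B_s}$, $\psi=h$, $v=x=x_{s-1}$, $\tau=\chi^{-2}$, and $w$ the minimizer of $\phi_s$. Strong convexity gives $\frac12\|w-x_{s-1}\|^2\le\delta_s/(a\nu)$. Therefore
$$2\phi_s(x_s)\le2\phi_s(x_{s-1})-\tau\delta_s+\tfrac12\chi\tau^2\delta_s\le2\phi_s(x_{s-1})-\frac{\delta_s}{2\chi^2}.$$

Since $bf\ge\phi_1\ge\dots\ge\phi_N\ge0$, summing gives $\sum_s\delta_s\le4\chi^2b\,f(x_0)$. Apply Lemma 10 to each $x_{s-1}$ and average. By convexity of $f$,
$$f(\bar x)\le\frac{1+\theta}{1-\epsilon_1^2}f(w^*)+\frac{12\chi^3}{\theta N}f(x_0).$$
The last coefficient is at most $\theta$ by (2). $\blacksquare$

### A.2 Proof of Theorem 2

*Part 2.* Iterating Lemma 11 and using (1) gives $f(w^{(\ell)})\le\kappa f(w^*)+\theta^\ell f(w_0)$, and $\theta<1/2$.

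It remains to count rounds. Minimality of $J$ gives $(N^2/(2\chi))^{J-1}<2\chi Q$. This implies
$$(3N)^J\le N(18\chi)^{J/2}\sqrt Q .$$
Since $N\ge2\chi$, it also implies $N^{J-1}<NQ$, and so
$$J\le2+\frac{\log Q}{\log N}\le2+\frac{2\log Q}{\log\log Q}.$$

By Lemma 7, the number of rounds in an epoch is at most
$$R(3N)^{J+1+D}\le\sqrt Q\cdot(18\chi)^{J/2}\cdot RN(3N)^{D+1}.$$
The logarithm of the second factor is $O(\log Q/\log\log Q)$. The logarithm of the third is $O(N\log N)=O(\sqrt{\log Q}\,\log\log Q)$, which is also $O(\log Q/\log\log Q)$. For $Q\ge16$, the implied constants depend only on $\eta,\epsilon,\kappa$. This proves part 2.

*Part 1.* Let $\kappa'$ be the midpoint of $1/(1-\epsilon^2)$ and $\kappa$, and let $C'$ be the constant of part 2 for $\kappa'$. Put $r_0=\|w_0-w^*\|$ and
$$Q=T^{\,2-(4C'+2)/\log\log T},\qquad \nu=\frac MQ,\qquad f^\nu=f+\frac\nu2\|\cdot-w_0\|^2 .$$
For large $T$ we have $16\le T\le Q\le T^2$. The master includes the added quadratic term in the regularizer, and starts from
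$$x_0=\arg\min_w\Big\{h(w)+\frac M2\|w-w_0\|^2\Big\}.$$

Strong convexity of this last problem gives
$$h(x_0)+\frac M2\|x_0-w_0\|^2+\frac M2\|x_0-w^*\|^2\le h(w^*)+\frac M2r_0^2 .$$
Also, $\frac12\|Xx_0-y\|^2\le\|Xw^*-y\|^2+M\|x_0-w^*\|^2$. Since $\nu\le M$ and $h\ge0$, these inequalities give
$$f^\nu(x_0)\le2f(w^*)+Mr_0^2.$$

Run $\lceil\log_2Q\rceil$ epochs on $f^\nu$ with target factor $\kappa'$. The number of rounds is at most
$$\lceil2\log_2T\rceil\,\sqrt Q\;T^{2C'/\log\log T}=\lceil2\log_2T\rceil\,T^{\,1-1/\log\log T},$$
which is at most $T$ for large $T$. Since $\min f^\nu\le f(w^*)+\frac\nu2r_0^2$, the output satisfies
$$f(\hat w)\le f^\nu(\hat w)\le\Big(\kappa'+\frac2Q\Big)f(w^*)+\Big(\frac{\kappa'}2+1\Big)\frac{Mr_0^2}Q .$$

For large $T$, we have $\kappa'+2/Q\le\kappa$ and $\kappa'/2+1\le T^{1/\log\log T}$. Part 1 follows for every $C\ge4C'+3$. All the thresholds on $T$ depend only on $\eta,\epsilon,\kappa$. $\blacksquare$

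## Appendix B. Proofs of Proposition 4 and Theorem 3

### B.1 Lemmas

**Lemma 12.** There are positive semidefinite matrices $G_i\in\mathbb R^{m\times m}$ of rank at most $\beta_0$ that satisfy (3).

*Proof.* We use the following bound (Davidson and Szarek, 2001, Theorem II.13). Let a $d\times m$ matrix, $d\ge m$, have independent standard normal entries. For $u>0$, with probability at least $1-2e^{-u^2/2}$, all its singular values lie within $\sqrt m+u$ of $\sqrt d$.

Take independent standard Gaussian matrices $Z_i\in\mathbb R^{\beta_0\times m}$ and set $G_i=Z_i^\top Z_i/\beta_0$. For each $A$ of size $k$, apply the bound with $u=2\sqrt m$ to the matrix obtained by stacking $\{Z_i\}_{i\in A}$. The total failure probability is at most $2^{m+1}e^{-2m}<1$.

Outside the failure event, every such singular value divided by $\sqrt{k\beta_0}$ lies within $3/\sqrt{\eta\beta_0}\le\epsilon/5$ of $1$. Squaring gives (3). $\blacksquare$

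**Lemma 13.** Let $\Delta_j=\Pi_j-\Pi_{j+1}$. Then
$$\Gamma\succeq(1+\rho)^\Lambda\Pi_{\Lambda+1}\qquad\text{and}\qquad\sum_{j=1}^\Lambda\gamma_j\Delta_j\preceq\rho\,\Gamma .$$

*Proof.* The projections $\Delta_0,\dots,\Delta_\Lambda,\Pi_{\Lambda+1}$ are mutually orthogonal and sum to $I$. Since $1+\gamma_1+\dots+\gamma_j=(1+\rho)^j$,
$$\Gamma=\sum_{j=0}^\Lambda(1+\rho)^j\Delta_j+(1+\rho)^\Lambda\Pi_{\Lambda+1}.$$
Both claims follow. $\blacksquare$

### B.2 Proof of Proposition 4

Fix $A$ with $|A|=k$. For $1\le j\le\Lambda$, let $\Phi_j$ multiply a site by $1/\eta-1$ if the owner of its $j$-interval lies in $A$, and by $-1$ otherwise. Then
$$\frac1k\sum_{i\in A}\Gamma_i-\Gamma=\Big(\frac1k\sum_{i\in A}G_i-I\Big)+\sum_{j=1}^\Lambda\gamma_j\Phi_j\Pi_j .$$

The diagonal matrix $\Phi_j$ commutes with $\Pi_j$ and has norm at most $1/\eta$. Its entries average to zero on each $(j+1)$-interval, so $\Pi_{j+1}\Phi_j\Pi_{j+1}=0$. Hence, for every $\xi\in\mathbb R^n$,
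$$|\langle\xi,\Phi_j\Pi_j\xi\rangle|=|\langle\Delta_j\xi,\Phi_j(\Pi_j+\Pi_{j+1})\xi\rangle|\le\frac2\eta\|\Delta_j\xi\|\,\|\Pi_j\xi\| .$$

By the Cauchy–Schwarz inequality and Lemma 13,
$$\sum_j\gamma_j|\langle\xi,\Phi_j\Pi_j\xi\rangle|\le\frac2\eta\Big(\sum_j\gamma_j\|\Delta_j\xi\|^2\Big)^{1/2}\Big(\sum_j\gamma_j\|\Pi_j\xi\|^2\Big)^{1/2}\le\frac{2\sqrt\rho}\eta\,\xi^\top\Gamma\xi=\frac\epsilon2\,\xi^\top\Gamma\xi .$$
Together with (3) and $\Gamma\succeq I$, this yields
$$(1-\epsilon)\Gamma\preceq\frac1k\sum_{i\in A}\Gamma_i\preceq(1+\epsilon)\Gamma.$$
Conjugating by $\Gamma^{-1/2}$ gives BRIP.

Finally, $\Pi_{j,i}$ has rank $P/m^j$, and $G_i$ has rank at most $\beta_0P$ on $\mathbb R^n$. Thus $\Gamma_i$ has rank at most $(\beta_0+1)P=(\beta_0+1)n/m$, and $S_i$ can be chosen with exactly this many rows. $\blacksquare$

### B.3 Proof of Theorem 3

*Part 1.* Let $m$ be the least integer such that $\eta m$ is an integer and $(1-\eta)m\ge\log T$. Let $\Lambda$ be the least integer with $P=m^{\Lambda+1}\ge2T+2$. As $T\to\infty$,
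$$m=\Theta(\log T),\qquad\Lambda=(1+o(1))\frac{\log T}{\log\log T},\qquad P\le m(2T+2). \tag{7}$$
In particular, $1\le\Lambda\le m-k$ for large $T$. Use the code of Section 4. Let $A_t$ consist of $k$ workers, none of which owns an interval containing site $2t-1$.

**The data.** Let $p=n$, and let $K$ be the difference operator on sites: $(Kw)_\sigma=w_\sigma-w_{\sigma-1}$, with $w_{-1}=0$. Let $w^\circ$ carry the same unit vector $e\in\mathbb R^m$ at every site, so that $Kw^\circ$ is supported on site $0$. For an orthogonal matrix $V$ to be chosen, set
$$X=\Gamma^{1/2}KV^\top,\qquad y=\Gamma^{1/2}Kw^\circ .$$
The unique minimizer is $w^*=Vw^\circ$, with $f(w^*)=0$ and $\|w^*\|^2=P$.

The sum of $Kw$ over an interval telescopes, so $\|\Pi_jKw\|^2\le4m^{-j}\|w\|^2$. Using $m\ge2$ and $\rho\le1/16$, we get
$$\|X\|^2\le4\Big(1+\sum_{j\ge1}\gamma_j2^{-j}\Big)=\frac4{1-\rho}\le5 .$$

**The replies.** The gradients are
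$$\nabla f_i(w)=\frac1k\,VK^\top\Gamma_iK(V^\top w-w^\circ). \tag{8}$$
Let $E_\sigma$ be the space of vectors supported on sites $0,\dots,\sigma$. Then $KE_\sigma\subseteq E_{\sigma+1}$ and $K^\top E_\sigma\subseteq E_\sigma$. For $i\in A_t$, every interval owned by $i$ lies entirely on one side of site $2t-1$. Hence $\Gamma_iE_{2t-1}\subseteq E_{2t-1}$.

We choose the columns of $V$, grouped by site, as the master runs. Suppose that the columns at sites below $2t-2$ are fixed and determine all replies before round $t$. They then determine the broadcast $w_t$. Extend the orthonormal family to site $2t-2$ so that $w_t$ lies in its span, and extend it arbitrarily to site $2t-1$.

For every completion of $V$, the vector $V^\top w_t$ is the same element of $E_{2t-2}$. By (8) and the inclusions above, the replies in round $t$ depend only on the columns chosen so far. The construction can therefore continue.

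**The output.** After round $T$, choose the columns at site $2T$ so that $V^\top\hat w\in E_{2T}$, and complete $V$. Since $P-1>2T$, the last site of $V^\top\hat w$ is zero. The sites of $\xi=K(V^\top\hat w-w^\circ)$ therefore sum to $-e$, so $\|\Pi_{\Lambda+1}\xi\|^2=1/P$. By Lemma 13,
$$f(\hat w)=\frac12\xi^\top\Gamma\xi\ge\frac{(1+\rho)^\Lambda}{2P}=\frac{(1+\rho)^\Lambda}{10P^2}\,M\|w^*\|^2 .$$
By (7), the coefficient is at least $T^{-2+(\log(1+\rho)-o(1))/\log\log T}$. Since $\log(1+\rho)>\rho/2=c_0$, part 1 follows.

*Part 2.* Let $n=2$, $p=1$, $W=\operatorname{diag}(1+\epsilon,1-\epsilon)$, and $S_i=(W/m)^{1/2}$ for all $i$. Then $W_A=W$ whenever $|A|=k$, so BRIP holds. Take
$$X=\begin{pmatrix}\sqrt{1-\epsilon}\\ \sqrt{1+\epsilon}\end{pmatrix},\qquad y_\pm=\pm\begin{pmatrix}-\sqrt{1-\epsilon}\\ \sqrt{1+\epsilon}\end{pmatrix}.$$

Since $X^\top Wy_\pm=0$, every worker has the same gradient on both data sets. For any fixed sequence $\{A_t\}$, the master therefore returns the same $\hat w$ on both. The two objectives are $f_\pm(w)=w^2\mp2\epsilon w+1$. Each has minimum $1-\epsilon^2$, and at least one of them is at least $1$ at $\hat w$. $\blacksquare$
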